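# LOWER-RIP FOR NORMALIZED WEDGE PRODUCTS OF EVERY DEGREE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Throughout, $A\in\mathbb R^{m\times p}$ has columns $A_1,\dots,A_p$ of Euclidean length one, $\delta\in(0,1)$, and $\alpha:=\sqrt{1-\delta}$.

**Definition 1.** *The matrix $A$ has $(n,\delta)$-lower-RIP if $\|Ax\|^2\ge(1-\delta)\|x\|^2$ for every $x$ with at most $n$ nonzero entries. It has $(n,\delta)$-RIP if these $x$ also satisfy $\|Ax\|^2\le(1+\delta)\|x\|^2$.*

Give $\wedge^r\mathbb R^m$ the inner product $\langle u_1\wedge\dots\wedge u_r,v_1\wedge\dots\wedge v_r\rangle=\det(\langle u_i,v_j\rangle)$. The matrix $\wedge^rA$ has a column $A_S:=A_{i_1}\wedge\dots\wedge A_{i_r}$ for each set $S=\{i_1<\dots<i_r\}\subseteq[p]$. Its length $\operatorname{vol}(S):=\|A_S\|$ can be exponentially small in $r$, so we normalize.

**Definition 2.** *Suppose the columns of $\wedge^rA$ are nonzero. Put $w_S:=A_S/\operatorname{vol}(S)$ and*
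$$\lambda_{r,k}(A):=\min\Big\{\Big\|\sum_Sc_Sw_S\Big\|^2:\ \|c\|=1,\ c\text{ has at most }k\text{ nonzero entries}\Big\}.$$

Hillar and Rhea [1] pass from the RIP of $A$ to that of $\wedge^2A$, with $\delta$ becoming $4\delta$, and propose continuing to higher degrees. The eigenvalues of an exterior power are products of eigenvalues, so $(rk,\delta)$-lower-RIP gives
$$\lambda_{r,k}(A)\ge(1-\delta)^r.\tag{1}$$
As the degree grows, this bound asks for more and gives exponentially less.

**Question 1.** *How ill-conditioned can $k$ normalized wedge products be when their degree is unrestricted?*

For fixed $\delta$, the answer is polynomial in $k$.

**Theorem 1.** *Put $\beta:=75+37\ln\frac1{1-\delta}$. There is a constant $\kappa(\delta)>0$ with the following property. Suppose $r,k\ge1$, and suppose $A$ has length one columns and $(r+k-1,\delta)$-lower-RIP. Then*
$$\lambda_{r,k}(A)\ge\kappa(\delta)\,k^{-\beta}.\tag{2}$$
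*If $A$ has $(rk,\delta)$-lower-RIP, then (2) holds with $1$ in place of $\kappa(\delta)$.*

The bound does not involve $r$, $m$ or $p$. No upper-RIP is assumed, and $\delta$ need not be small. Section 6 shows that the exponent must be at least $\max\{1,\log_2\frac1{1-\delta}\}$, so $\beta$ is optimal up to an absolute factor. It also shows that an order linear in $r+k$ is necessary for every $\delta$, and that order $r+k-2$ fails when $\delta$ is close enough to $1$. Section 7 treats two-sided RIP.

**Corollary 1.** *Suppose $A^{(1)},\dots,A^{(r)}$ have length one columns and $(k,\delta)$-lower-RIP. Then $\|(A^{(1)}\otimes\dots\otimes A^{(r)})x\|^2\ge k^{-\beta}\|x\|^2$ for every $k$-sparse $x$.*

*Proof.* The support of $x$ uses at most $k$ columns of each factor. Put these columns into a block diagonal matrix with $r$ blocks. It has $(n,\delta)$-lower-RIP for all $n$. Wedges of one column from each block have the same inner products as the corresponding tensor products, so Theorem 1 applies. □

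The standard RIP estimates for Kronecker products [2, 3] multiply the losses of the factors, as (1) does. Compound matrices and Kruskal rank have been used for algebraic uniqueness theorems in [4], and [5] gives a Kruskal theorem for alternating tensors. In quantum chemistry, $(\langle w_S,w_T\rangle)$ is the overlap matrix of Slater determinants built from nonorthogonal orbitals [6]. In that language, (2) bounds its least eigenvalue independently of the number of electrons.

The closest dimension-free results that I know come from population recovery [7, 8]. At a fixed noise rate, the noise operator on the Boolean cube shrinks the $\ell_1$ norm of a $k$-sparse function by at most $k^{O(\log\log k)}$ (Lovett and Zhang [9]), and in fact by at most $k^{O(1)}$ (De, Saks and Tang [10]). Lemma 3 and Corollary 1 are quadratic relatives of those results. From that literature I borrow Möbius inversion around a base point and the separation of near points from far ones. The main additional step is to convert a sum of wedges, which has no product structure, into an almost sparse polynomial.

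## 2. First Bounds

Wedging with a vector $u$ multiplies norms by at most $\|u\|$. Under $(n,\delta)$-lower-RIP, each column is at distance at least $\alpha$ from the span of any $n-1$ others. Hence
$$\alpha\operatorname{vol}(R)\le\operatorname{vol}(R\cup\{j\})\le\operatorname{vol}(R)\qquad(j\notin R,\ |R|<n).\tag{3}$$

**Lemma 1** (Few Terms)**.** *Suppose $A$ has $(r+k-1,\delta)$-lower-RIP. Then $\lambda_{r,k}(A)\ge(1-\delta)^{k-1}/k$.*

*Proof.* Let $v=\sum_Tc_Tw_T$ have at most $k$ terms, with $|c_S|$ largest. Choose an element of $T\setminus S$ for every other $T$ in the sum, and let $Q$ be the set of chosen elements. Then $|Q|\le k-1$ and $A_Q\wedge v=c_SA_Q\wedge w_S$. By (3), $\|v\|\ge\alpha^{k-1}|c_S|\ge\alpha^{k-1}\|c\|/\sqrt k$. □

**Lemma 2** (Overlap Bound)**.** *Suppose $A$ has $(n,\delta)$-lower-RIP. Suppose $S,T$ are $r$-sets with $|S\cup T|\le n$, and put $t=|S\setminus T|$. Then $|\langle w_S,w_T\rangle|\le\delta^t$.*

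*Proof.* Assume $t\ge1$. Project the columns indexed by $S\setminus T$ and $T\setminus S$ onto the orthogonal complement of those indexed by $S\cap T$. The Gram matrix $\Gamma$ of these $2t$ vectors has diagonal at most $1$, and $\Gamma':=\Gamma-(1-\delta)I$ is positive semidefinite. Split both matrices into $t\times t$ blocks. Since $\Gamma_{12}=\Gamma'_{12}$, Cauchy–Schwarz for $t$-fold wedges of vectors with Gram matrix $\Gamma'$ gives
$$\langle w_S,w_T\rangle^2=\frac{(\det\Gamma_{12})^2}{\det\Gamma_{11}\det\Gamma_{22}}\le\frac{\det\Gamma'_{11}}{\det\Gamma_{11}}\cdot\frac{\det\Gamma'_{22}}{\det\Gamma_{22}}.$$
Each ratio on the right is $\prod_{l=1}^t\varphi(\mu_l)$, where $\varphi(\mu)=\mu/(1-\delta+\mu)$ and the $\mu_l\ge0$ have average at most $\delta$. The function $\varphi$ is increasing and concave. By AM–GM and Jensen's inequality, each ratio is at most $\varphi(\delta)^t=\delta^t$. □

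Diagonal dominance makes use of Lemma 2 only while $(k-1)\delta<1$. Beyond that range we have to control cancellation among the terms.

## 3. Sparse Polynomials

For a real vector $c=(c_X)$ indexed by the subsets of a finite set $\Omega$, and for $0<\eta\le1$, define
$$G_\eta(c):=\sum_{X,X'}c_Xc_{X'}(1-\eta)^{|X\triangle X'|}.$$
In particular $G_1(c)=\|c\|^2$.

**Lemma 3** (Cube Bound)**.** *Suppose $c$ has at most $q$ nonzero entries and $\ell\ge1$ is an integer. Then $G_{(2/3)^\ell}(c)\ge q^{-5\ell}\|c\|^2$.*

*Proof.* Start with $\ell=1$. The form is unchanged by relabeling $X\mapsto X\triangle X_0$, so we may assume that $c_\emptyset=1$ and all $|c_X|\le1$. Put $a=1/3$, $b=\sqrt8/3$ and
$$g_I:=\sum_{X\supseteq I}c_X\,a^{|X|-|I|}b^{|I|}.$$
Since $a^2+b^2=1$, expanding the squares gives $\|g\|^2=G_{2/3}(c)$. Inclusion–exclusion gives $\sum_I(-a/b)^{|I|}g_I=c_\emptyset=1$. Also
$$|g_I|\le\|g\|^{1/2}|g_I|^{1/2}\le\|g\|^{1/2}\sum_{X\supseteq I,\ c_X\ne0}a^{(|X|-|I|)/2}b^{|I|/2}.$$
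Combining these, and using $\sqrt a+a/\sqrt b<1$, we get
$$1\le\|g\|^{1/2}\sum_{X:\,c_X\ne0}\big(\sqrt a+a/\sqrt b\big)^{|X|}\le q\|g\|^{1/2}.$$
Thus $G_{2/3}(c)\ge q^{-4}\ge q^{-5}\|c\|^2$.

Now let $R\subseteq\Omega$ contain each element independently with probability $\eta$, and define $c^R_Y:=\sum_{X:\,X\cap R=Y}c_X$. The vector $c^R$ still has at most $q$ nonzero entries. For $0<\eta'\le1$, independence gives
$$G_{\eta\eta'}(c)=\mathbb E\,G_{\eta'}(c^R).$$
Using this with $\eta'=2/3$ and then with $\eta'=1$,
$$G_{2\eta/3}(c)\ge q^{-5}\,\mathbb E\|c^R\|^2=q^{-5}G_\eta(c).$$
The lemma follows by induction on $\ell$. □

Write $y^X=\prod_{i\in X}y_i$. For a multilinear polynomial $P$, define its Taylor coefficients $P^{[I]}$ at $\mathbf 1=(1,\dots,1)$, and a Euclidean norm, by
$$P(\mathbf 1+z)=\sum_IP^{[I]}z^I,\qquad\|P\|_\sigma^2:=\sum_I\sigma^{2|I|}\big(P^{[I]}\big)^2.$$

**Lemma 4** (Sparse Implies Not Flat)**.** *Suppose $P(y)=\sum_Xa_Xy^X$ has at most $q$ monomials. Suppose $0<\sigma\le1$, and put $\ell=\lceil\log_{3/2}(4/\sigma^2)\rceil$. Then $\|P\|_\sigma^2\ge q^{-5\ell}P(0)^2$.*

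*Proof.* We have $(2/3)^\ell\le\sigma^2/4\le1-(1+\sigma^2)^{-1/2}$. So some $\tau\in(0,\sigma]$ satisfies $(1+\tau^2)^{-1/2}=1-(2/3)^\ell$. In the norm $\|\cdot\|_\tau$, the monomials $y^X$ and $y^{X'}$ have inner product $(1+\tau^2)^{|X\cap X'|}$. With $c_X=a_X(1+\tau^2)^{|X|/2}$, Lemma 3 therefore gives
$$\|P\|_\sigma^2\ge\|P\|_\tau^2=G_{(2/3)^\ell}(c)\ge q^{-5\ell}a_\emptyset^2.\qquad\square$$

## 4. Dual Vectors

A sum of $k$ wedges may involve $rk$ columns of $A$. Under the first hypothesis of Theorem 1, these can be linearly dependent, so they need not have a dual basis. The following substitute uses Maurey's sampling argument [11].

**Lemma 5** (Almost Dual Vectors)**.** *Suppose $A$ has $(n,\delta)$-lower-RIP and $h:=\lfloor\alpha\sqrt n/4\rfloor\ge1$. Put $\varepsilon=2/(\alpha\sqrt h)$. Suppose $i\in R\subseteq[p]$ and $|R|\le n$. Then there is $Z_i\in\mathbb R^m$ with*
$$\|Z_i\|\le2/\alpha,\qquad\langle Z_i,A_j\rangle=\mathbf 1[i=j]\ \ (j\in R),\qquad|\langle Z_i,A_j\rangle|\le\varepsilon\ \ (j\notin R).\tag{4}$$

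*Proof.* Let $x$ be an $(n+h)$-sparse unit vector. Outside its $n$ largest entries it has $\ell_1$ norm at most $h/\sqrt n\le\alpha/4$. Thus
$$\|Ax\|\ge\alpha(1-\alpha/4)-\alpha/4\ge\alpha/2.\tag{5}$$

Now let $x\in\mathbb R^p$ be arbitrary, let $x'$ be its part outside $R$, and put $L=\|x'\|_1$. If $L>0$, average $h$ independent vectors, each equal to $L\operatorname{sgn}(x'_j)e_j$ with probability $|x'_j|/L$. The average $x''$ satisfies $\mathbb E\|A(x'-x'')\|^2\le L^2/h$. Fix an outcome that meets this bound. If $L=0$, take $x''=0$. Applying (5) to the $(n+h)$-sparse vector $x-x'+x''$, rescaled, gives
$$|x_i|\le\frac2\alpha\|Ax\|+\varepsilon\|x'\|_1.$$
By Hahn–Banach, there are $Z_i$ and $g$ with $\|Z_i\|\le2/\alpha$ and $\|g\|_\infty\le\varepsilon$ such that $x_i=\langle Z_i,Ax\rangle+\langle g,x'\rangle$ for all $x$. Taking $x=e_j$ gives (4). □

## 5. From Wedges to Polynomials

Suppose $A$ has $(n,\delta)$-lower-RIP with $n\ge r$. Fix an $r$-set $S$, and suppose that vectors $Z_i$, $i\in S$, satisfy (4) for some $R\supseteq S$ and some $\varepsilon\ge0$. Let $V=\operatorname{span}\{A_i:i\in S\}$, and let $(\hat A_i)_{i\in S}$ be the basis of $V$ dual to $(A_i)_{i\in S}$. Define
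$$\Phi(y):=\operatorname{vol}(S)\bigwedge_{i\in S}\big(y_i\hat A_i+(1-y_i)Z_i\big),\qquad P_T(y):=\langle\Phi(y),w_T\rangle.$$
Then $\Phi(\mathbf 1)=w_S$ and $P_S\equiv1$.

The vector $\hat A_i$ is the orthogonal projection of $Z_i$ onto $V$, so $Y_i:=\hat A_i-Z_i$ has length at most $2/\alpha$. We have $\Phi(\mathbf 1+z)=\sum_{I\subseteq S}\Phi_Iz^I$, where
$$\Phi_I=\pm\,\xi_I\wedge\bigwedge_{i\in I}Y_i,\qquad\xi_I:=\operatorname{vol}(S)\bigwedge_{i\in S\setminus I}\hat A_i.$$
Dual bases have inverse Gram matrices, so Jacobi's identity for complementary minors gives $\|\xi_I\|=\operatorname{vol}(I)\le1$. Therefore
$$\|\Phi_I\|\le(2/\alpha)^{|I|}.\tag{6}$$

**Lemma 6** (Near Sets)**.** *Suppose $T$ is an $r$-set, $H=S\setminus T$, and $t=|H|\le n-r$. Then*
$$P_T(y)=\sum_{U\subseteq H}b_{T,U}\,y^{H\setminus U}(\mathbf 1-y)^U,\qquad|b_{T,U}|\le(t\varepsilon/\alpha)^{|U|}\,\delta^{t-|U|}.\tag{7}$$
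*If $T\setminus S$ meets $R$, then $b_{T,H}=0$.*

*Proof.* Put $J=T\setminus S$, $C_{ij}=\langle\hat A_i,A_j\rangle$ and $E_{ij}=\langle Z_i,A_j\rangle$. In the determinant that computes $\langle\Phi(y),A_T\rangle$, the columns indexed by $S\cap T$ are standard basis vectors. Hence
$$P_T(y)=\pm\frac{\operatorname{vol}(S)}{\operatorname{vol}(T)}\det\big(y_iC_{ij}+(1-y_i)E_{ij}\big)_{i\in H,\,j\in J}.\tag{8}$$
Linearity in the rows gives the expansion in (7), where $b_{T,U}$ takes the rows in $U$ from $E$ and the other rows from $C$. If $J$ meets $R$, then $E_{H,J}$ has a zero column, so $b_{T,H}=0$.

Put $u=|U|$ and expand $b_{T,U}$ along the rows in $U$. There is one term for each injection $\pi:U\to J$, so there are at most $t^u$ terms. Let $T'=(T\setminus\pi(U))\cup U$. By (8) for $T'$ at $y=\mathbf 1$, the term for $\pi$ has absolute value at most
$$\varepsilon^u\,\frac{\operatorname{vol}(S)}{\operatorname{vol}(T)}\,\big|\det C_{H\setminus U,\,J\setminus\pi(U)}\big|=\varepsilon^u\,\frac{\operatorname{vol}(T')}{\operatorname{vol}(T)}\,|\langle w_S,w_{T'}\rangle|.$$
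The ratio of volumes is at most $\alpha^{-u}$ by (3). The last factor is at most $\delta^{t-u}$ by Lemma 2. □

**Lemma 7** (Far Sets)**.** *Suppose $t_0$ is an integer with $1\le t_0\le n-r$, and $T$ is an $r$-set with $|T\setminus S|\ge t_0$. Then for all $I\subseteq S$,*
$$|\langle\Phi_I,w_T\rangle|\le(3/\alpha)^{|I|}\,e^{-\alpha^2t_0/8}.$$

*Proof.* Choose $t_0$ columns indexed by $T\setminus S$. Their Gram matrix has trace $t_0$, so at least $t_0/2$ of its eigenvalues are at most $2$. For coefficient vectors $x$ in the span of the corresponding eigenvectors, lower-RIP gives
$$\operatorname{dist}(Ax,V)^2\ge\alpha^2\|x\|^2\ge\tfrac12\alpha^2\|Ax\|^2.$$
Let $W=\operatorname{span}\{A_j:j\in T\}$. It follows that the orthogonal projection from $W$ to $V$ has at least $t_0/2$ singular values that are at most $\rho:=\sqrt{1-\alpha^2/2}$.

Let $\Pi$ be the orthogonal projection onto $W$. Its restriction to $V$ is the adjoint of the preceding map, so it has the same $r$ singular values. Since $\xi_I\in\wedge^{r-|I|}V$ has norm at most one,
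$$\|(\wedge^{r-|I|}\Pi)\,\xi_I\|\le\rho^{t_0/2-|I|}.$$
Applying $\Pi$ to every factor of $\Phi_I$ does not change its inner product with $w_T$. Hence $|\langle\Phi_I,w_T\rangle|\le\rho^{t_0/2}\big(2/(\alpha\rho)\big)^{|I|}$. Finally, $2/\rho<3$ and $\rho^{t_0/2}\le e^{-\alpha^2t_0/8}$. □

*Proof of Theorem 1.* Let $v=\sum_{T\in\mathcal F}c_Tw_T$ with $|\mathcal F|\le k$. Scale so that $c_S=1$ for some $S\in\mathcal F$ and all $|c_T|\le1$. Then $\|c\|^2\le k$. Put
$$\sigma^2=\alpha^3/3,\qquad\ell=\lceil\log_{3/2}(12/\alpha^3)\rceil.$$
Since $\log_{3/2}12<6.13$ and $1.5/\ln1.5<3.7$, we have
$$10\ell+3\le\beta-\tfrac12.\tag{9}$$

Assume $(n,\delta)$-lower-RIP with $n=r+k-1$, and first suppose that $k$ is large in terms of $\delta$. Every asymptotic estimate below is for $k\to\infty$ with $\delta$ fixed, and is uniform in all other data.

Choose $Q$ as in Lemma 1, and apply Lemma 5 with $R=S\cup Q$ to each $i\in S$. Since $n\ge k$, we get $\varepsilon=O(k^{-1/4})$. Put
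$$t_0=\lceil\ln^2k\rceil,\qquad u_0=\lceil\sqrt{\ln k}\,\rceil,\qquad\gamma=t_0^2\varepsilon/\alpha.$$
For large $k$ we have $t_0\le k-1$ and $\gamma\le k^{-1/5}\le\frac12$. Call $T\in\mathcal F$ *near* if $|S\setminus T|\le t_0$ and *far* otherwise. We estimate the norm of
$$P:=\sum_{T\text{ near}}c_TP_T$$
from both sides.

*Upper estimate.* We have $P^{[I]}=\langle\Phi_I,\,v-\sum_{T\text{ far}}c_Tw_T\rangle$. By (6) and Lemma 7,
$$|P^{[I]}|\le(3/\alpha)^{|I|}\big(\|v\|+ke^{-\alpha^2t_0/8}\big).\tag{10}$$
Define a second norm by $N(P):=\sum_I\alpha^{2|I|}|P^{[I]}|$. Write $P=\sum_{u\ge0}P^{(u)}$, where $P^{(u)}$ collects the terms of (7) with $|U|=u$.

At $y=\mathbf 1+z$, the polynomial $y^{H\setminus U}(\mathbf 1-y)^U$ becomes $(\mathbf 1+z)^{H\setminus U}(-z)^U$. So both its $N$-norm and its $\sigma$-norm are at most $(1+\alpha^2)^{t-u}$. We have $\delta(1+\alpha^2)\le1$, and there are at most $t_0^u$ sets $U$ of size $u$ for each near $T$. Lemma 6 therefore gives
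$$N(P^{(u)})\le k\gamma^u,\qquad\|P^{(u)}\|_\sigma\le k\gamma^u.\tag{11}$$
In particular $N(P)\le2k$. In each square $(P^{[I]})^2$, bound one factor by (10). Since $3\sigma^2/\alpha=\alpha^2$, this yields
$$\|P\|_\sigma^2\le2k\big(\|v\|+ke^{-\alpha^2t_0/8}\big).\tag{12}$$

*Lower estimate.* Let $\tilde P=\sum_{u\le u_0}P^{(u)}$. Each of its monomials arises by deleting at most $u_0$ variables from $y^{S\setminus T}$ for a near $T$. So $\tilde P$ has at most $k(t_0+1)^{u_0}=k^{1+o(1)}$ monomials.

Only the terms of (7) with $U=H$ contribute to $\tilde P(0)$. These vanish for $T\ne S$ by the choice of $Q$, so $\tilde P(0)=c_S=1$. Lemma 4 now gives $\|\tilde P\|_\sigma^2\ge k^{-5\ell-o(1)}$. By (11), $\|P-\tilde P\|_\sigma\le k^{1-u_0/5}$, which decays faster than any power of $k$. Hence
$$\|P\|_\sigma^2\ge k^{-5\ell-o(1)}.\tag{13}$$

The term $ke^{-\alpha^2t_0/8}$ also decays faster than any power of $k$. So (12) and (13) give $\|v\|\ge k^{-5\ell-1-o(1)}$, and therefore
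$$\|v\|^2\ge k^{-10\ell-3-o(1)}\|c\|^2.$$
By (9), there is $k_0=k_0(\delta)$ such that $\lambda_{r,k}(A)\ge k^{-\beta}$ whenever $k\ge k_0$. For $k<k_0$, use Lemma 1. This proves (2) with $\kappa(\delta)=(1-\delta)^{k_0}$.

Finally, assume $(rk,\delta)$-lower-RIP, with $k$ arbitrary. Discard the columns not used by $\mathcal F$. The remaining matrix has $(n,\delta)$-lower-RIP for all $n$, so its columns have a dual basis of vectors of length at most $1/\alpha$. Use these as the $Z_i$, with $\varepsilon=0$, and treat every $T$ as near. Then $P=P^{(0)}$ has at most $k$ monomials, $P(0)=1$ and $N(P)\le k$. Inequality (10) holds without its exponential term. Thus $k^{-5\ell}\le\|P\|_\sigma^2\le k\|v\|$, and $\|v\|^2\ge k^{-10\ell-3}\|c\|^2\ge k^{-\beta}\|c\|^2$. □

## 6. Sharpness

**Theorem 2.** *Suppose $k\ge2$.*

*(a) For every $\delta$ and every $r\ge k-1$, there is an $A$ with $(n,\delta)$-RIP for all $n$ such that*
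$$\lambda_{r,k}(A)\le\min\Big\{\frac{1-\delta^2}{1+(k-2)\delta^2},\ (1-\delta)^{\lfloor\log_2k\rfloor}\Big\}.$$

*(b) For every $r\ge1$, there is an $A$ with $\lambda_{r,k}(A)=0$ that has $(n,\delta)$-lower-RIP whenever $n\le1+\delta(r+k-2)$.*

*(c) Fix $r\ge k-1$. As $\delta\to1$, there are matrices $A$ with $(r+k-1,\delta)$-lower-RIP and $\lambda_{r,k}(A)=O\big((1-\delta)^{k-1}\big)$.*

Parts (a) and (b) give the claims about the exponent and the order made in the introduction. Since $k^{-\beta}=k^{-75}(1-\delta)^{37\ln k}$, part (c) shows that $\kappa(\delta)$ cannot be replaced by an absolute constant at order $r+k-1$.

*Proof.* (a) Take $r$ mutually orthogonal planes, each containing two unit columns with inner product $\delta$. The Gram matrix has eigenvalues $1\pm\delta$. The wedges that use one column from each plane are unit vectors $w_X$, indexed by $X\subseteq[r]$, with
$$\langle w_X,w_{X'}\rangle=\delta^{|X\triangle X'|}.\tag{14}$$
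For $d=\lfloor\log_2k\rfloor$, the wedges with $X\subseteq[d]$ have Gram matrix $\begin{pmatrix}1&\delta\\ \delta&1\end{pmatrix}^{\otimes d}$. Its least eigenvalue is $(1-\delta)^d$. Also, the squared distance from $w_\emptyset$ to the span of $w_{\{1\}},\dots,w_{\{k-1\}}$ is
$$1-\frac{(k-1)\delta^2}{1+(k-2)\delta^2}=\frac{1-\delta^2}{1+(k-2)\delta^2}.$$

(b) Let the columns be the $r+k-1$ vertices of a regular simplex centered at $0$. Any $n$ of them have least Gram eigenvalue $1-\frac{n-1}{r+k-2}$. For an $(r-1)$-set $R$, the relation $\sum_{j\notin R}A_R\wedge A_j=0$ involves exactly $k$ columns of $\wedge^rA$.

(c) Any two of the subspaces $V_j=\{(z,jz):z\in\mathbb R^r\}$, $1\le j\le k$, are complementary in $\mathbb R^{2r}$. Form $B$ from a generic basis of unit vectors in each $V_j$. Rado's theorem says that a list of subspaces has linearly independent representatives if every $d$ of them span dimension at least $d$. It follows that every $2r$ columns of $B$ are independent. So $\|Bx\|\ge b\|x\|$ on $2r$-sparse vectors for some $b>0$.

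Multiply the last $r$ rows of $B$ by $\mu\in(0,1)$, and normalize the columns to get $A$. Then $A$ has $(2r,\delta)$-lower-RIP with $1-\delta=\mu^2b^2$, and $2r\ge r+k-1$. The normalized wedge of the $j$-th basis is
$$\pm(1+\mu^2j^2)^{-r/2}\,\omega(\mu j),\qquad\omega(t):=\bigwedge_{i=1}^r(e_i+te_{r+i}).$$
Since $\omega$ is a polynomial, the $(k-1)$-th finite difference of $\omega(\mu),\dots,\omega(k\mu)$ has norm $O(\mu^{k-1})$. It is a combination of these $k$ normalized wedges with coefficients of absolute value at least one. □

The best exponent in (2) remains undetermined between $\max\{1,\log_2\frac1{1-\delta}\}$ and $\beta$. I have not tried to optimize the constants $75$ and $37$.

## 7. Two-Sided RIP

The eigenvalue bounds $(1\pm\delta)^r$ keep $\wedge^rA$ close to an isometry on sparse vectors up to degree about $1/\delta$. With length one columns, this also holds up to degree about $1/(\delta^2\ln k)$, and the wedges need no normalization.

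**Theorem 3.** *Suppose $k\ge2$, and suppose $A$ has length one columns and $(rk,\delta)$-RIP. Put $\theta=\frac12\ln\frac{1+\delta}{1-\delta}$. Then every $k$-sparse unit vector $x$ satisfies*
$$(1-\delta^2)^{r/2}\,e^{-\theta\sqrt{2r\ln k}}\le\|(\wedge^rA)x\|^2\le e^{\theta\sqrt{2r\ln k}}.$$

*Proof.* Let $\Gamma$ be the Gram matrix of the columns used by $x$, and put $M=\wedge^r\Gamma$. Let $q\ge1$ or $q<0$, so that $t\mapsto t^q$ is convex. The spectrum of $\Gamma$ lies in $[1-\delta,1+\delta]$ and $\Gamma_{ii}=1$. Bounding $t^q$ by its chord gives
$$(\Gamma^q)_{ii}\le\frac{(1+\delta)^q+(1-\delta)^q}2=(1-\delta^2)^{q/2}\cosh(q\theta).$$
We have $M^q=\wedge^r(\Gamma^q)$. By Jensen's inequality and Hadamard's determinant inequality,
$$\langle x,Mx\rangle^q\le\langle x,M^qx\rangle\le\sum_{S\in\operatorname{supp}x}(M^q)_{SS}\le k\,(1-\delta^2)^{qr/2}\,e^{q^2\theta^2r/2}.$$
Put $q_0=\theta^{-1}\sqrt{2\ln k/r}$. Taking $q=-q_0$ gives the lower bound. If $q_0\ge1$, taking $q=q_0$ gives the upper bound. If $q_0<1$, use $\langle x,Mx\rangle\le k$ and $\ln k<(\ln k)/q_0\le\theta\sqrt{2r\ln k}$. □

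So the order-$k$ RIP constant of $\wedge^rA$ is $O(\delta\sqrt{r\ln k})$ whenever that quantity is small. For $k>r$, the factor $\sqrt r$ is needed: by (14), the vector $2^{-1/2}\big(w_\emptyset+r^{-1/2}\sum_{i=1}^rw_{\{i\}}\big)$ has coefficient norm one and squared length at least $1+\delta\sqrt r$.
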